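# Constrained simulated annealing: a counterexample to asymptotic convergence, and a short proof under a bound on the violation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** Wah, Chen and Wang state that constrained simulated annealing (CSA) and its constraint-partitioned version (CPSA) converge to a constrained global minimum of every discrete problem. We show that this statement is false, so it has no proof at full strength. On problems with four points, their chain can converge to a suboptimal point or to an infeasible one. We then give a short proof of a corrected theorem for both algorithms. It keeps their setting: finite sets of points and penalties, a connected search graph, sufficiently large maximum penalties, and their logarithmic cooling schedule. It adds two hypotheses: penalties change one at a time, and the nonzero violations of each constraint lie within a factor of two of each other. The factor two cannot be increased. Every finite problem can be rewritten to meet this bound. Alternatively, the bound can be dropped if penalty moves use a sufficiently lower temperature. The proof uses an explicit potential and the balance of flow across a cut. It needs no spanning trees, large-deviation estimates or ergodicity theorems.

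**Keywords** Asymptotic convergence · Constrained simulated annealing · Constraint partitioning · Counterexample · Penalty methods

## 1 Problem definition

We consider the *discrete constrained problem*

$$(P_d):\qquad \min_{y\in\mathcal Y} f(y)\quad\text{subject to}\quad h_1(y)=\dots=h_m(y)=0, \tag{1}$$

where $\mathcal Y$ is finite and contains a feasible point. The real functions $f$ and $h_i$ are arbitrary. An inequality constraint is included by taking its positive part, where $t^+=\max(t,0)$. Constraints that are never violated play no role and are omitted.

**Definition 1** A *constrained global minimum* (CGM) is a feasible point at which $f$ takes its least feasible value $f^*$. We write $\mathcal Y_{\rm opt}$ for the set of these points.

**Definition 2** Let $\ell_i$ be the least nonzero value of $|h_i|$. The *violation ratio* of $P_d$ is

$$R=\max_i\ \max_{y\in\mathcal Y}\ |h_i(y)|/\ell_i . \tag{2}$$

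CSA searches for a CGM by making random descents of a penalty function in $y$ and random ascents in the penalties. The main result of Wah, Chen and Wang [11, Theorems 4 and 5] asserts that, under logarithmic cooling, the probability that CSA or CPSA is at a CGM tends to one. It places no restriction on $R$. A simpler proof of that assertion cannot be given, because the assertion is false. This paper makes three contributions in its place.

First, we prove that both algorithms converge, under the standing assumptions of [11], if penalties change one at a time and $R\le2$. If $R=1$, several penalties may change together (Theorem 1). One argument covers both algorithms, and it quotes no result from annealing theory.

Second, we recover a guarantee for every problem $P_d$, under the same standing assumptions (Corollary 1). One may rewrite the constraints and keep the algorithm. When penalties change one at a time, one may instead keep the constraints and change one constant in the acceptance rule.

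Last, for every $R>2$ and every finite penalty set with at least two values, we construct a problem on which CSA converges to a point that is not a CGM (Theorem 2). We also identify the step that fails in [11].

## 2 Previous work on the convergence of annealing

### 2.1 Unconstrained annealing

Simulated annealing was introduced in [5]. Mitra, Romeo and Sangiovanni-Vincentelli [6] and Anily and Federgruen [1] prove convergence by combining a contraction estimate with the bounded variation of the stationary distributions along the schedule. Our Lemma 2 adapts their argument, including the use of eventual monotonicity, to a chain stopped on a target set. Hajek [4] determined the exact condition on the schedule in terms of the heights of paths.

For nonreversible chains, the low-temperature limit is described by a *virtual energy*, defined through minimum-cost spanning trees [3,10]. Connors and Kumar [2] work instead with balance equations across cuts. We take the use of cuts from them. Choosing the lowest edge across a cut is the step of Prim's algorithm [7].

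### 2.2 Annealing with penalties

Schuur [9] and Robini, Bresler and Magnin [8] study annealing in which the penalty is a prescribed parameter. In CSA the penalties are part of the random state, so those results do not apply to it.

The convergence claim for CSA goes back to Wah and Wang [13,14], and a later account of the method is [12]. We examine the journal version [11]. Its argument establishes strong ergodicity by way of [1], invokes the virtual energy of [3,10], and compares spanning trees in several cases, with a separate construction for CPSA. We know of no earlier counterexample to the claim, and of no argument for it by a different method.

## 3 The Markov chain of CSA and CPSA

### 3.1 States, moves and assumptions

Each penalty $\alpha_i$ ranges over a finite set $\Lambda_i\subset[0,\infty)$ with largest element $\alpha_i^{\max}$. Put $\Lambda=\prod_i\Lambda_i$, $\mathcal S=\mathcal Y\times\Lambda$ and $\mathcal S_{\rm opt}=\mathcal Y_{\rm opt}\times\{\alpha^{\max}\}$. The penalty function at a state $s=(y,\alpha)$ is

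$$L(y,\alpha)=f(y)+\sum_i\alpha_i|h_i(y)|. \tag{3}$$

A *variable move* keeps $\alpha$ and replaces $y$ by any point of a given neighborhood $\mathcal N(y)$. A *penalty move* keeps $y$ and changes only penalties of constraints violated at $y$. The reverse of every move is a move.

**Definition 3** The penalty moves are *coordinatewise* if, for some $r\in\{1,2,\dots,\infty\}$, they are exactly the changes of a single $\alpha_i$ with $h_i(y)\ne0$ by at most $r$ places in the ordered set $\Lambda_i$.

Example 2 of [11] is the case $r=1$. With one constraint, the general neighborhood [11, Eq. (22)] is the case $r=\infty$. The implementation in [11, Sect. 5.1] also changes one penalty at a time.

Fix $\theta>0$. The *cost* of a move $s\to s'$ is

$$v(s,s')=\begin{cases}(L(s')-L(s))^+ & \text{for a variable move},\\ \theta\,(L(s)-L(s'))^+ & \text{for a penalty move}.\end{cases} \tag{4}$$

At temperature $T$, one trial makes this move with probability

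$$P_T(s,s')=G(s,s')\,e^{-v(s,s')/T}. \tag{5}$$

With the remaining probability the chain stays at $s$. **The algorithms of [11] are the case $\theta=1$.** Other values run the penalty moves at temperature $T/\theta$.

Let $N_L$ be a positive integer such that every state can reach $\mathcal S_{\rm opt}$ in at most $N_L$ moves; [11] uses the least one. Let $\Delta_L$ be twice the largest value of $|L(s')-L(s)|$ over all moves. We keep the standing assumptions of [11, Sect. 4 and Appendices].

- **(A1)** The graph of moves is connected. The generation probabilities $G(s,s')$ do not depend on $T$, sum to at most one over $s'$, and are positive on all moves. Let $g>0$ be the least of them.
- **(A2)** The maximum penalties are large enough that $L(y,\alpha^{\max})>f^*$ for all $y\notin\mathcal Y_{\rm opt}$.
- **(A3)** Stage $k=1,2,\dots$ consists of $N_L$ trials at temperature $T_k>0$, where $T_k$ decreases to zero and

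$$T_k\ge \frac{N_L\Delta_L}{\log(k+1)}. \tag{6}$$

This model includes CPSA. That algorithm selects a subproblem, or the global constraints, with fixed positive probabilities and then proposes a move there. Collect its local and global penalties in one vector $\alpha$, and let $G$ be the mixture of its proposal distributions. Its transition matrix [11, Eq. (47)] is then (5) with $\theta=1$.

### 3.2 Lifting a move

For $s=(y,\alpha)$ and $\beta\in\Lambda$, the *lift* of $s$ by $\beta$ is $s\vee\beta=(y,\max(\alpha,\beta))$. Maxima and inequalities of vectors are taken componentwise.

**Lemma 1** *Suppose the penalty moves are coordinatewise.*

*(i) If $s\to s'$ is a move, then $s\vee\beta$ and $s'\vee\beta$ are equal or joined by a move.*

*(ii) On a shortest path to a state with penalty vector $\alpha^{\max}$, every move costs at most $\Delta_L$.*

*Proof* Lifting keeps $y$, keeps equal coordinates equal, and does not increase the number of places between two values in $\Lambda_i$. This proves (i).

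For (ii), suppose the path lowers a penalty when leaving $(y,\beta)$. Lift the rest of the path by $\beta$. This removes that move and keeps both endpoints, so the path was not shortest. Hence only variable moves and penalty increases occur. The former cost at most $\Delta_L$, and the latter cost nothing. □

## 4 Convergence and nonconvergence of CSA and CPSA

Let $X_t$ be the state after $t$ trials. This section states the results and gives examples. The proofs are in Appendices A–C.

**Definition 4** The chain *converges to* $Z\subseteq\mathcal S$ if $\Pr(X_t\in Z)\to1$ from every initial state.

This is the notion called convergence with probability one in [11, Definition 8].

### 4.1 A criterion at fixed temperature

The following lemma serves both the convergence theorem and the counterexamples.

**Lemma 2** *Assume (A1) and (A3). Let $Z\subseteq\mathcal S$ be reachable from every state in at most $N_L$ moves, each of cost at most $\Delta_L$. For every $T>0$ there is a unique function $\nu_T\ge0$ on $\mathcal S$ with*

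$$\nu_T(s)=1\quad(s\in Z),\qquad \nu_T(s)=\sum_{u\in\mathcal S}\nu_T(u)P_T(u,s)\quad(s\notin Z). \tag{7}$$

*For every $U\supseteq Z$ it satisfies the balance equation*

$$\sum_{s\notin U,\ u\in U}\nu_T(s)P_T(s,u)=\sum_{s\notin U,\ u\in U}\nu_T(u)P_T(u,s). \tag{8}$$

*If $\nu_T(s)\to0$ as $T\to0$ for every $s\notin Z$, then the chain converges to $Z$.*

### 4.2 Convergence under a bound on the violation ratio

**Theorem 1** *Assume (A1)–(A3) and one of the following:*

*(a) the penalty moves are coordinatewise and $R\le1+\theta$;*

*(b) $\theta=1$ and $R=1$, with no further condition on the penalty moves.*

*Then the chain converges to $\mathcal S_{\rm opt}$. In particular, with coordinatewise penalty moves and $R\le2$, CSA and CPSA converge to the set of CGMs.*

The idea is to compare the chain with ordinary annealing on the potential

$$\Phi(y,\alpha)=L(y,\alpha)-f^*+\sum_i c_i(\alpha_i^{\max}-\alpha_i),\qquad c_i=(1+\theta)\ell_i. \tag{9}$$

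The added term turns an ascent of $L$ in $\alpha_i$ into a descent of $\Phi$. In case (a), the only difference from annealing on $\Phi$ is that penalty decreases may cost more. Lifting shows that this extra cost does no harm.

**Corollary 1** *Let $P_d$ be arbitrary. Under (A1)–(A3), the chain converges to $\mathcal S_{\rm opt}$ in each of the following cases.*

*(i) The penalty moves are coordinatewise and $\theta\ge R-1$.*

*(ii) The penalty moves are coordinatewise, $\theta=1$, and each $h_i$ is replaced by $|h_i|^\rho$, where $\rho>0$ and $R^\rho\le2$.*

*(iii) $\theta=1$, and each $h_i$ is replaced by the indicator function of $\{h_i\neq0\}$.*

*In (ii) and (iii), the assumptions refer to the rewritten constraints.*

Indeed, the replacements preserve the feasible set, the CGMs and the moves. They change the violation ratio to $R^\rho$ and $1$, respectively, so Theorem 1 applies. Both replacements are familiar forms of penalty [11, Sect. 2.1]. In (iii), assumption (A2) holds as soon as every $\alpha_i^{\max}$ exceeds $\max f-\min f$.

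### 4.3 Counterexamples above the bound

In this subsection $\mathcal Y=\{1,2,3,4\}$, and consecutive integers are neighbors. There is one constraint, and the penalty moves are coordinatewise, with any $r$. We write functions on $\mathcal Y$ as lists of values.

**Theorem 2** *Let $\theta>0$ and $R>1+\theta$. Let $\Lambda\subset[0,\infty)$ be finite, with least element $a$ and greatest element $A>a$. Put*

$$f=(0,0,0,\delta),\qquad h=(0,1,R,0),\qquad\text{where } 0<\delta<(R-1-\theta)(A-a). \tag{10}$$

*The only CGM is $y=1$, the graph of moves is connected, and (A2) holds. Nevertheless, for all generation probabilities satisfying (A1) and all schedules satisfying (A3), the chain converges to the state $(4,A)$.*

Thus the bound $1+\theta$ in Theorem 1(a) cannot be increased. With $\theta=1$, Theorem 2 refutes [11, Theorem 4]. It also refutes [11, Theorem 5], by taking a single subproblem. If a global constraint is wanted, one may add a constraint that always holds and has a fixed penalty.

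Raising the maximum penalty does not help. For $\theta=1$, the single problem with $R=4$ and $\delta=1$ is a counterexample for every finite set of two or more nonnegative integer penalties.

**Example 1** Take $\theta=1$, $R=4$, $\delta=1$ and $\Lambda=\{1,2\}$. The values of $L$ are:

| | $y=1$ | $y=2$ | $y=3$ | $y=4$ |
|---|---|---|---|---|
| $\alpha=2$ | 0 | 2 | 8 | 1 |
| $\alpha=1$ | 0 | 1 | 4 | 1 |

The only move out of $(4,2)$ costs $7$. From the optimum, the chain can lower the penalty cheaply at $y=2$ before crossing the barrier at $y=3$:

$$(1,2)\xrightarrow{\,2\,}(2,2)\xrightarrow{\,1\,}(2,1)\xrightarrow{\,3\,}(3,1)\xrightarrow{\,0\,}(3,2)\xrightarrow{\,0\,}(4,2). \tag{11}$$

This example locates the error in [11]. The virtual energy $W(s)$ is the least total cost of a spanning tree directed towards $s$. Adding the moves $(1,1)\to(2,1)$ and $(4,1)\to(3,1)$ to (11) gives $W(4,2)\le6+1+3=10$. A tree directed towards $(1,2)$ must contain the only moves out of $(4,2)$, $(4,1)$ and $(1,1)$, so $W(1,2)\ge7+3+1=11$. The optimum therefore does not minimize $W$.

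The second part of [11, Appendix B] reverses a path in a tree and sums the identity $v(s,s')-v(s',s)=L(s')-L(s)$ along it. That identity holds for variable moves, but its sign is reversed for penalty moves. A path whose endpoints both have penalty $\alpha^{\max}$ may still contain penalty moves. For (11), the identity would make the forward cost exceed the reverse cost by $1$, whereas the two costs are $6$ and $11$. Appendix C of [11] uses the same step. □

**Example 2** The limit need not be feasible. Take $\theta=1$, $f=(0,0,0,0)$, $h=(0,1,6,3)$ and $\Lambda=\{0,A\}$ with any $A>0$. Then (A2) holds, yet under (A1) and (A3) the chain converges to $(4,A)$, where $h=3$. This is proved in Appendix C. □

## 5 Conclusions

The convergence theorems of [11] do not hold as stated. With coordinatewise penalty moves they hold for violation ratios up to two, and this is the largest bound on $R$ that suffices for all problems. Any finite problem can be brought within the corrected theorem by rewriting its constraints or by lowering the temperature of the penalty moves.

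We do not characterize the individual problems with $R>2$ on which the unmodified algorithms converge. We also leave open the case $1<R\le2$ when several penalties change in one move. Our results do not concern continuous problems or the geometric cooling used in the experiments of [11].

## Appendix A: proof of Lemma 2

Vectors below are row vectors indexed by $B=\mathcal S\setminus Z$, and $\|\cdot\|$ is the $\ell^1$ norm. Let $Q_T$ be the restriction of $P_T$ to $B\times B$, and let $b_T(s)=\sum_{z\in Z}P_T(z,s)$.

**(a) Existence and balance.** A row sum of $Q_T^{N_L}$ is the probability of avoiding $Z$ for $N_L$ trials. By the hypothesis on $Z$, it is at most

$$1-\big(g\,e^{-\Delta_L/T}\big)^{N_L}. \tag{12}$$

Hence $I-Q_T$ has the nonnegative inverse $\sum_{n\ge0}Q_T^n$. On $B$, Eq. (7) reads $\nu_T=\nu_TQ_T+b_T$, and its unique solution is $b_T(I-Q_T)^{-1}\ge0$.

To obtain (8), sum (7) over $s\notin U$ and write $\nu_T(s)=\sum_u\nu_T(s)P_T(s,u)$ on the left. Then cancel the terms in which both states lie outside $U$.

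**(b) Monotonicity.** From now on assume $\nu_T\to0$ on $B$. Every entry of $P_T$ is a finite sum $\sum_j a_je^{\lambda_j\tau}$ in $\tau=1/T$, with real $a_j$ and $\lambda_j$. Such sums are closed under addition, multiplication and differentiation. By Cramer's rule, $\nu_T(s)$ is a quotient of two of them, so its derivative in $\tau$ is such a sum divided by a positive square.

A sum of this kind either vanishes identically or has the sign of its dominant term for large $\tau$. Thus $\nu_T(s)$ is monotone for small $T$. It is also nonnegative and tends to zero. Writing $\mu_k$ for the restriction of $\nu_{T_k}$ to $B$, we conclude that $\mu_{k+1}\le\mu_k$ for all $k$ from some $k_0$ on.

**(c) Cooling.** Let $p$ and $p'$ be the distributions of the chain, restricted to $B$, before and after a trial in stage $k$. Each state of $Z$ has probability at most one, so $p'\le pQ_{T_k}+b_{T_k}$. Subtracting $\mu_k=\mu_kQ_{T_k}+b_{T_k}$ gives

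$$(p'-\mu_k)^+\le(p-\mu_k)^+Q_{T_k}. \tag{13}$$

Let $e_k=\|(p-\mu_k)^+\|$ at the start of stage $k$. By (13), $\Pr(X_t\notin Z)\le e_k+\|\mu_k\|$ throughout that stage. By (13), (12) and (6), for $k\ge k_0$,

$$e_{k+1}\le\Big(1-\frac{g^{N_L}}{k+1}\Big)e_k+\|\mu_k\|-\|\mu_{k+1}\|.$$

Iterating from any $j\ge k_0$ yields

$$e_n\le e_j\prod_{k=j}^{n-1}\Big(1-\frac{g^{N_L}}{k+1}\Big)+\|\mu_j\|.$$

The product tends to zero because the harmonic series diverges. So $\limsup_n e_n\le\|\mu_j\|$ for every $j\ge k_0$. Since $\|\mu_j\|\to0$, we get $e_n\to0$ and $\Pr(X_t\notin Z)\to0$. □

## Appendix B: proof of Theorem 1

We apply Lemma 2 with $Z=\mathcal S_{\rm opt}$. Its hypothesis holds by Lemma 1(ii) in case (a). In case (b) it holds because every move costs at most $\Delta_L$. It remains to show that $\nu_T\to0$ outside $Z$.

**Part 1: the potential.** Rewrite (9) as

$$\Phi(y,\alpha)=L(y,\alpha^{\max})-f^*+\sum_i\big(c_i-|h_i(y)|\big)(\alpha_i^{\max}-\alpha_i).$$

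In both cases $|h_i|\le R\ell_i\le c_i$. So $\Phi$ is nonincreasing in $\alpha$, and $\Phi\ge0$ by (A2). If $\Phi(y,\alpha)=0$, then $y\in\mathcal Y_{\rm opt}$ by (A2). Then $h(y)=0$, which forces $\alpha=\alpha^{\max}$. Thus $\Phi$ vanishes exactly on $Z$.

We claim that every move satisfies

$$v(s,s')\ge\big(\Phi(s')-\Phi(s)\big)^+, \tag{14}$$

with equality except possibly for penalty decreases in case (a). For a variable move, $\Phi$ and $L$ change by the same amount, so equality holds. For a penalty move from $\alpha$ to $\alpha'$, the two sides of (14) are

$$\Big(\sum_i(\alpha_i-\alpha_i')\,\theta|h_i(y)|\Big)^+\qquad\text{and}\qquad\Big(\sum_i(\alpha_i-\alpha_i')\big(c_i-|h_i(y)|\big)\Big)^+.$$

Only violated constraints contribute. For these, $|h_i(y)|\ge\ell_i$, and so $0\le c_i-|h_i(y)|\le\theta|h_i(y)|$. In case (a) each sum has one term: both sides vanish for an increase, and (14) holds for a decrease. In case (b), $c_i-|h_i(y)|=\theta|h_i(y)|$, so the sums coincide. This proves the claim.

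Define the *height* of a move $s\to s'$ as $\max(\Phi(s),\Phi(s'))$. A move and its reverse have the same height. Inequality (14) says that $\Phi(s)+v(s,s')$ is at least the height.

**Part 2: the cut.** Call a state $s$ *good* if $\nu_T(s)=O(e^{-\Phi(s)/T})$ as $T\to0$. Since $\Phi>0$ outside $Z$, it suffices to show that all states are good.

In case (a), let $U$ consist of the states $(y,\alpha)$ such that $(y,\beta)$ is good for every $\beta\ge\alpha$. In case (b), let $U$ be the set of good states. In both cases $Z\subseteq U$, and every state of $U$ is good.

Suppose $U\ne\mathcal S$. By (A1), some move enters $U$ from outside. Let $w$ be the least height of such a move. Among the entering moves of height $w$, choose $s\to s'$, with $s=(y,\alpha)$, so that $\sum_i\alpha_i$ is largest.

In case (a), the definition of $U$ shows that no penalty decrease enters $U$. So in both cases (14) is an equality for the chosen move, and $v(s,s')=w-\Phi(s)$.

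Every move $u\to u'$ that leaves $U$ starts at a good state. Its height is at least $w$, because its reverse enters $U$. Hence, by (14),

$$\nu_T(u)P_T(u,u')=O\big(e^{-(\Phi(u)+v(u,u'))/T}\big)=O(e^{-w/T}).$$

The right side of (8) is therefore $O(e^{-w/T})$. Keeping only the chosen move on the left gives

$$\nu_T(s)\,g\,e^{-(w-\Phi(s))/T}=O(e^{-w/T}).$$

So $s$ is good. In case (b) this contradicts $s\notin U$.

In case (a), since $s$ is good but lies outside $U$, some $(y,\beta)$ with $\beta\ge\alpha$ and $\beta\ne\alpha$ is not good. Then $s\vee\beta=(y,\beta)\notin U$, while $s'\vee\beta\in U$. By Lemma 1(i), $s\vee\beta\to s'\vee\beta$ is a move entering $U$. Its height is at most $w$, because $\Phi$ is nonincreasing in the penalties. But $\sum_i\beta_i>\sum_i\alpha_i$, which contradicts the choice of $s\to s'$.

Hence $U=\mathcal S$, and Lemma 2 completes the proof. □

## Appendix C: proofs of Theorem 2 and Example 2

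In both problems we apply Lemma 2 with $Z=\{z\}$, where $z=(4,A)$. By (7), every move $s\to s'$ with $s'\ne z$ satisfies $\nu_T(s')\ge g\,e^{-v(s,s')/T}\nu_T(s)$. So if a path from $s$ to $u$ avoids $z$ and has total cost $C$, then

$$\nu_T(s)=O\big(e^{C/T}\nu_T(u)\big). \tag{15}$$

**(a) Theorem 2.** The feasible points are $1$ and $4$, and $L(\cdot,A)=(0,A,RA,\delta)$. So $y=1$ is the only CGM, and (A2) holds. The graph of moves is connected because the penalty can change at $y=2$.

The reflection $y\mapsto5-y$ preserves the graph of moves and exchanges $(1,A)$ with $z$. Hence every state is within $N_L$ moves of $z$. By Lemma 1(ii), Lemma 2 applies.

The only neighbor of $z$ is $u=(3,A)$. The move $z\to u$ costs $K=RA-\delta>0$, and the move $u\to z$ costs nothing. Equation (8) with $U=\{z\}$ gives $\nu_T(u)=O(e^{-K/T})$. By (15), it suffices to join each state $s\ne z$ to $u$ by a path that avoids $z$ and costs less than $K$.

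For $\alpha\in\Lambda$, consider the path

$$(1,\alpha)\to(2,\alpha)\to\dots\to(2,a)\to(3,a)\to\dots\to(3,A),$$

on which the penalty changes by one place at a time. Its cost is

$$\alpha+\theta(\alpha-a)+(R-1)a\ \le\ RA-(R-1-\theta)(A-a)\ <\ K,$$

where the last inequality follows from (10). These paths contain all states with $y\le3$.

From $(4,\alpha)$ with $\alpha<A$, move to $(3,\alpha)$ and then raise the penalty to $A$. This costs $(R\alpha-\delta)^+<K$. Thus $\nu_T\to0$ outside $Z$, and the chain converges to $z$. □

**(b) Example 2.** Here $L(\cdot,0)=0$ and $L(\cdot,A)=(0,A,6A,3A)$, so (A2) holds. The state $(4,0)$ is four moves from $(1,A)$, so $N_L\ge4$. Every state is within four moves of $z$, and every move costs at most $\Delta_L$ because $\theta=1$. Hence Lemma 2 applies.

The neighbors of $z$ are $(3,A)$ and $(4,0)$. Both moves out of $z$ cost $3A$, and their reverses cost nothing. By (8), $\nu_T=O(e^{-3A/T})$ at both neighbors.

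The path $(1,A)\to(2,A)\to(2,0)\to(3,0)\to(4,0)$ costs $2A$, and the move $(1,0)\to(2,0)$ costs nothing. Together they contain all the remaining states. By (15), $\nu_T=O(e^{-A/T})$ outside $Z$, so the chain converges to $z$. □
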